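\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{An exact solvability criterion for Orlicz-space regularized optimal transport and sharp integrability of dual solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal transport regularized by the integral of a superlinear Young's function $\Phi$ of the density of the plan. From the two marginals we compute one function $k$ on $(0,1)$, independent of $\Phi$, and prove that the problem is solvable if and only if $\Phi(k)$ is integrable. No condition on tensor products and no $\Delta_2$-property is needed, and $\Phi$ may take the value $\infty$. The proof constructs a single plan that minimizes all Young's integrals at once up to an explicit factor, which is optimal up to an additive $2$. For finite $\Phi$, solvability can be decided from each marginal separately exactly when $\Phi$ has the $\Delta_2$-property. We then obtain dual solutions in the complementary Orlicz space without a positive lower bound on the marginals. For $L^p$ regularization this covers every $p>1$, and the sharp condition is that the reciprocal densities lie in weak $L^q$.
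\end{abstract}

\section{Introduction}

Let $(\Omega_1,\lambda_1)$ and $(\Omega_2,\lambda_2)$ be probability spaces with product $(\Omega,\lambda)$, let $\mu_i=f_i\lambda_i$ be probability measures, and let $c:\Omega\to\RR$ be bounded and measurable. A \emph{plan} is a function $0\le\pi\in L^1(\lambda)$ such that $\pi\lambda$ has the marginals $\mu_1$ and $\mu_2$. For $\gamma>0$ and a convex superlinear function $\Phi$, the regularized transport problem is
\begin{equation}\tag{P}\label{P}
\inf_{\pi\text{ a plan}} J(\pi),\qquad J(\pi):=\int_\Omega c\pi\dd\lambda+\gamma\int_\Omega\Phi(\pi)\dd\lambda .
\end{equation}
We call \eqref{P} \emph{solvable} if the infimum is finite and attained. Finite reference measures, such as Lebesgue measure on compact sets, are included: if $\lambda$ has mass $m$, normalize the $\lambda_i$ and replace $\Phi(t)$ by $m\Phi(t/m)$.

For $\Phi(t)=t\log t$ and $\Phi(t)=t^2/2$, solvability is equivalent to $f_1,f_2\in L\log L$ and $f_1,f_2\in L^2$, respectively \cite{CLMW,LMM}. Lorenz and Mahler \cite[Theorem 3.4]{LM19}, \cite[Theorem 3.4]{LM22} carried this over to Orlicz spaces $L^\Phi$. They test \eqref{P} with the product plan and therefore require
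\begin{equation}\label{tensor}
u_1\otimes u_2\in L^\Phi(\lambda)\quad\text{for all }u_i\in L^\Phi(\lambda_i).
\end{equation}
They obtain dual solutions for $\Phi(t)=t^p/p$, and place them in $L^q$ when $p\ge2$ and $f_i\ge\delta>0$ \cite[Theorem 3.11]{LM19}. Nutz \cite{Nutz} treats the quadratic case on general spaces with square-integrable costs. Results for general $\Phi$ such as \cite{DMG,GNS} use the reference measure $\mu_1\otimes\mu_2$, for which the constant $1$ is a plan and the question of finiteness does not arise. L\'eonard's abstract theory \cite{Leo} takes a point of finite value as a hypothesis. If $\Phi$ is $0$ on $[0,T]$ and $\infty$ elsewhere, \eqref{P} is capacity constrained transport. There, Kellerer \cite{Kel} and Levin \cite{Lev} characterized solvability, and Korman, McCann and Seis \cite{KMS} found dual solutions for continuous, strictly positive marginals under strict feasibility.

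Our main result, Theorem~\ref{thm:primal}, characterizes solvability for all of these functions $\Phi$ and all marginals. Let $k\geq0$ be the nonincreasing function on $(0,1)$ determined by
\[
\int_0^1(k-t)_+\dd s=\sup_{A_1,A_2}\big\{\mu_1(A_1)+\mu_2(A_2)-1-t\lambda_1(A_1)\lambda_2(A_2)\big\},\qquad t\ge0 .
\]
Then
\[
\eqref{P}\text{ is solvable}\quad\Longleftrightarrow\quad\int_0^1\Phi(k)\dd s<\infty .
\]
Under the $\Delta_2$-property the criterion reduces to $f_1,f_2\in L^\Phi$, so \eqref{tensor} can be deleted. For every finite $\Phi$ without this property, no criterion that looks at one marginal at a time is possible. To our knowledge, no exact criterion for general $\Phi$ was known before. On the dual side we pass from powers $p\ge2$ to general $\Phi$, and we replace $f_i\ge\delta$ by a weak-type condition which is sharp for every power $p>1$.

Section~\ref{sec:young} fixes notation and constructs the plan that replaces $f_1\otimes f_2$. Section~\ref{sec:existence} recalls strong duality and proves the existence results, first for the primal and then for the dual problem. Section~\ref{sec:lp} specializes to $L^p$ regularization and proves that the dual result is sharp there.

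\section{Young's Functions \& Joint Profiles}\label{sec:young}

Background on Orlicz spaces and rearrangements can be found in \cite{BS}.

\begin{definition}
\begin{enumerate}
\item A \emph{Young's function} has the form $\Theta(t)=\int_0^t\theta(s)\dd s$, where $\theta:(0,\infty)\to[0,\infty]$ is nondecreasing and not identically $0$ or $\infty$. It has the \emph{$\Delta_2$-property} if it is finite and $\Theta(2t)\le C\Theta(t)$ for all large $t$.
\item The \emph{Orlicz space} $L^\Theta$ consists of the measurable $u$ for which $\|u\|_\Theta:=\inf\{r>0:\int\Theta(|u|/r)\le1\}$ is finite.
\item A \emph{regularizer} is a convex, lower semicontinuous $\Phi:[0,\infty)\to(-\infty,\infty]$ which is finite at some positive point and satisfies $\Phi(0)=0$ and $\Phi(t)/t\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{definition}

From now on $\Phi$ is a regularizer. Up to an additive constant, this includes every superlinear quasi-Young's function of \cite{LM19,LM22}. Superlinearity, also assumed in \cite{LM22}, keeps minimizing sequences from concentrating on null sets. The positive part $\Phi_+$ is a Young's function, and the negative part of $\Phi$ is bounded. The space $L^\Phi$ and the $\Delta_2$-property of $\Phi$ refer to $\Phi_+$. Under this property, $u\in L^\Phi$ implies $\int\Phi(\sigma|u|)<\infty$ for every $\sigma>0$.

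The conjugate $\Phi^*(s):=\sup_{t\ge0}\{st-\Phi(t)\}$, $s\in\RR$, is finite, nonnegative, nondecreasing and convex. We write $\psi$ for its right derivative and put $\Psi(s):=\Phi^*(s)-\Phi^*(0)$ for $s\ge0$. This Young's function differs from the complementary function of $\Phi_+$ by a bounded amount, so $L^\Psi$ is the complementary Orlicz space.

\begin{lemma}\label{lem:hinge}
Let $u,v_1,\dots,v_m\ge0$ be measurable functions on probability spaces and let $C_j>0$. If $\int(u-t)_+\le\sum_jC_j\int(v_j-t)_+$ for all $t\ge0$, then $\int\Theta(u)\le\sum_jC_j\int\Theta(v_j)$ for every Young's function $\Theta$.
\end{lemma}
\begin{proof}
Define measures on $[0,\infty)$ by $\rho_n([0,t])=\min\{\theta(t+),n\}$. Then $\int(s-t)_+\dd\rho_n(t)=\int_0^s\min\{\theta,n\}$ increases to $\Theta(s)$. Integrate the hypothesis against $\rho_n$ and use monotone convergence.
\end{proof}

Let $f_i^\downarrow$ be the nonincreasing rearrangement of $f_i$ on $(0,1)$, and put
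\[
F_i(a):=\int_0^af_i^\downarrow\dd s,\qquad T_i(t):=\int_{\Omega_i}(f_i-t)_+\dd\lambda_i .
\]
We use the standard facts that $\mu_i(A)\le F_i(\lambda_i(A))$ and that, for $t\ge0$,
\begin{equation}\label{eq:T}
T_i(t)=\sup_A\{\mu_i(A)-t\lambda_i(A)\}=\max_{0\le a\le1}\{F_i(a)-ta\}.
\end{equation}

\begin{definition}
The \emph{excess function} of the marginals is
\begin{equation}\label{eq:E}
E(t):=\sup_{A_1,A_2}\big\{\mu_1(A_1)+\mu_2(A_2)-1-t\lambda_1(A_1)\lambda_2(A_2)\big\},\qquad t\ge0,
\end{equation}
where $A_i\subset\Omega_i$ are measurable. We also fix $a_1,a_2\in[0,1]$ which maximize $a_1a_2$ subject to $F_1(a_1)+F_2(a_2)\le1$, and set
\[
\kappa:=\log\frac1{a_1a_2}.
\]
\end{definition}

Since the $F_i$ are continuous and vanish at $0$, we have $a_1,a_2>0$. Thus $\kappa$ is always finite.

\begin{lemma}\label{lem:E}
For all $t\ge0$ the following hold.
\begin{enumerate}
\item[(i)] Every plan $\pi$ satisfies $\int_\Omega(\pi-t)_+\dd\lambda\ge E(t)$.
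\item[(ii)] $\max\{T_1(t),T_2(t)\}\le E(t)\le\max\{T_1(a_2t),T_2(a_1t)\}$.
\item[(iii)] $E(t)=\max_{0\le a\le1}\big\{F_1(a)-\int_{\Omega_2}\min\{f_2,ta\}\dd\lambda_2\big\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) follows from the identity
\begin{equation}\label{eq:cut}
\mu_1(A_1)+\mu_2(A_2)-1=\int_{A_1\times A_2}\pi\dd\lambda-\int_{A_1^c\times A_2^c}\pi\dd\lambda .
\end{equation}
For the lower bound in (ii), let one of the sets be the whole space. For the upper bound, the choice of $a_1,a_2$ gives
\begin{equation}\label{eq:alt}
\mu_1(A_1)+\mu_2(A_2)>1\quad\Longrightarrow\quad\lambda_1(A_1)>a_1\ \text{ or }\ \lambda_2(A_2)>a_2 .
\end{equation}
In the second case the expression in \eqref{eq:E} is at most $\mu_1(A_1)-ta_2\lambda_1(A_1)\le T_1(a_2t)$, and the first case is symmetric. For (iii), apply \eqref{eq:T} first in $A_1$ and then in $A_2$. This gives $E(t)=\max_a\{F_1(a)+T_2(ta)-1\}$, which is the claim.
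\end{proof}

The function $E$ is a supremum of affine functions with slopes in $[-1,0]$, and $E(t)\to0$ as $t\to\infty$ by (ii). Hence $d(t):=-E'(t+)$ is nonincreasing and right continuous with values in $[0,1]$, and $E(t)=\int_t^\infty d(s)\dd s$.

\begin{definition}
The \emph{joint profile} of the marginals is the nonincreasing function $k:(0,1)\to[0,\infty)$ with $|\{k>t\}|=d(t)$. Equivalently, $\int_0^1(k-t)_+\dd s=E(t)$ for all $t\ge0$.
\end{definition}

By Lemma~\ref{lem:E}(i), $k$ gives a lower bound for every plan. The product plan does not give a matching upper bound.

\begin{example}\label{ex:product}
Let $\Phi(t)=\int_0^ts/\log(e+s)\dd s$. This function is comparable to $t^2/\log(e+t)$ and has the $\Delta_2$-property. On $(0,1)$ let $f_1=f_2$ be proportional to $x^{-1/2}(\log(e/x))^{-1/4}$. Substituting $\ell=\log(e/x)$ gives
\[
\int\Phi(f_i)\asymp\int_1^\infty\ell^{-3/2}\dd\ell<\infty,\qquad
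\int\Phi(f_1\otimes f_2)\asymp\int_1^\infty\!\!\int_1^\infty\frac{\dd\ell\dd\ell'}{\sqrt{\ell\ell'}\,(\ell+\ell')}=\infty .
\]
\end{example}

The next theorem supplies a plan that does. It is a limit of lexicographically optimal discrete plans. Such flows go back to Megiddo \cite{Meg}, see also \cite{FM}, and Step 2 below is the usual augmenting-path argument. Goel and Meyerson \cite{GM} studied simultaneous approximate minimization of convex costs by comparing partial sums of sorted vectors. A comparison of that type puts a constant inside the argument of $\Phi$. Without the $\Delta_2$-property we need the constant in front of the integral.

\begin{theorem}[A universal plan]\label{thm:universal}
There is a plan $\pi^\circ$ such that
\begin{equation}\label{eq:universal}
\int_\Omega(\pi^\circ-t)_+\dd\lambda\le(2+\kappa)E(t)\qquad\text{for all }t\ge0 .
\end{equation}
Consequently, for every Young's function $\Theta$,
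\begin{equation}\label{eq:modular}
\int_0^1\Theta(k)\dd s\le\inf_{\pi\text{ a plan}}\int_\Omega\Theta(\pi)\dd\lambda\le\int_\Omega\Theta(\pi^\circ)\dd\lambda\le(2+\kappa)\int_0^1\Theta(k)\dd s .
\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:hinge} and \ref{lem:E}(i), it is enough to prove \eqref{eq:universal}.

Partition each $\Omega_i$ into finitely many cells of positive measure, numbered so that the mean values of $f_i$ on the cells are nonincreasing. Consider the nonnegative functions which are constant on products of cells and whose marginals agree with $\mu_i$ on every cell. They form a nonempty compact set of matrices $(\pi_{rs})$. Sort the entries of each matrix in nonincreasing order, and choose $\pi$ so that this list is lexicographically smallest. Such a $\pi$ exists, because it is obtained by minimizing finitely many continuous functions in succession.

Adding and removing a small mass alternately along a cycle of rows and columns preserves the marginals. It also preserves nonnegativity if all decreased entries are positive. We have:
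\begin{itemize}
\item[$(*)$] There is no such cycle in which some decreased entry is strictly larger than all increased entries.
\end{itemize}
Indeed, let $\tau$ be the largest entry on such a cycle. A sufficiently small step leaves the entries above $\tau$ unchanged, keeps the increased entries below $\tau$, and lowers the number of entries equal to $\tau$. This contradicts minimality.

\emph{Step 1: $\pi_{rs}$ is nonincreasing in $r$ and in $s$.}
Suppose $r<r'$ and $\pi_{rs}<\pi_{r's}$. The weighted mean of row $r$ is at least that of row $r'$, so $\pi_{rs'}>\pi_{r's'}$ for some $s'$. Increasing $\pi_{rs},\pi_{r's'}$ and decreasing $\pi_{r's},\pi_{rs'}$ contradicts $(*)$. The same argument applies to columns.

\emph{Step 2: if $\tau:=\pi_{r_0s_0}>0$, there are $\bar r\ge r_0$ and $\bar s\ge s_0$ with}
\begin{equation}\label{eq:rect}
\pi_{rs}\ge\tau\quad\text{for }r\le\bar r,\ s\le\bar s,\qquad\qquad\pi_{rs}=0\quad\text{for }r>\bar r,\ s>\bar s .
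\end{equation}
Draw an arc from row $r$ to column $s$ if $\pi_{rs}<\tau$, and an arc from column $s$ to row $r$ if $\pi_{rs}>0$. A simple path from $r_0$ to $s_0$ would have at least three arcs. Close it with the arc from $s_0$ to $r_0$, increase the entries on arcs of the first kind and decrease those on arcs of the second kind. This contradicts $(*)$, so there is no such path.

Let $R\ni r_0$ be the set of rows reachable from $r_0$, and let $S\ni s_0$ be the set of columns not reachable from $r_0$. Then $\pi\ge\tau$ on $R\times S$ and $\pi=0$ on $R^c\times S^c$. By Step 1, $\bar r=\max R$ and $\bar s=\max S$ satisfy \eqref{eq:rect}.

\emph{Step 3: $\pi$ satisfies \eqref{eq:universal}.}
Represent the cells, in their order, by consecutive left-open, right-closed subintervals of $(0,1]$ of the same measure. Fix $t\ge0$. Then $h:=(\pi-t)_+$ is a step function on $(0,1]^2$ which is nonincreasing in each variable.

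Suppose $h(x,y)>0$. Step 2 gives initial unions of cells $A_1\supset(0,x]$ and $A_2\supset(0,y]$ with $\pi>t$ on $A_1\times A_2$ and $\pi=0$ on $A_1^c\times A_2^c$. The identity \eqref{eq:cut} holds for unions of cells, so
\begin{equation}\label{eq:box}
0<\int_0^x\!\!\int_0^yh\le\int_{A_1\times A_2}(\pi-t)=\mu_1(A_1)+\mu_2(A_2)-1-t\lambda_1(A_1)\lambda_2(A_2)\le E(t).
\end{equation}
For $x$ with $h(x,\cdot)\not\equiv0$, let $y(x)$ be the largest $y$ with $h(x,y)>0$. Monotonicity in the first variable and \eqref{eq:box} at $(x,y(x))$ give
\[
x\int_0^1h(x,y)\dd y\le E(t).
\]
Thus the integral of $h$ over $\{x>a_1\}$ is at most $E(t)\log(1/a_1)$. By symmetry, its integral over $\{y>a_2\}$ is at most $E(t)\log(1/a_2)$.

It remains to consider the points with $x\le a_1$, $y\le a_2$ and $h(x,y)>0$. By \eqref{eq:box} and \eqref{eq:alt}, the sets belonging to such a point satisfy $\lambda_1(A_1)>a_1$ or $\lambda_2(A_2)>a_2$. In the first case $h(a_1,y)>0$, so $(x,y)$ lies in the fixed rectangle $(0,a_1]\times(0,y(a_1)]$. By \eqref{eq:box}, the integral of $h$ over this rectangle is at most $E(t)$. The second case contributes at most $E(t)$ in the same way. Altogether $\int h\le(2+\kappa)E(t)$.

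\emph{Step 4: passage to the limit.}
Choose partitions for which the cellwise averages of $f_i$ converge to $f_i$ in $L^1(\lambda_i)$, and let $\pi_n$ be the corresponding step functions. Step 3 and $E(t)\to0$ show that $(\pi_n)$ is uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(\lambda)$ to some $\pi^\circ\ge0$. Taking marginals is weakly continuous, so $\pi^\circ$ is a plan. Each functional $\pi\mapsto\int(\pi-t)_+\dd\lambda$ is convex and continuous, hence weakly lower semicontinuous. This proves \eqref{eq:universal}.
\end{proof}

\begin{example}[Sharpness of the factor]
For each $\kappa\ge2$ there are marginals for which $2+\kappa$ in \eqref{eq:modular} cannot be replaced by any number below $\kappa$, even if the plan may depend on $\Theta$.

Let $\Omega_i=(0,1)$ with Lebesgue measure, $L\ge1$, $\delta=e^{-L}$ and $S=\{xy\le\delta\}$, so that $|S|=\delta(1+L)$. Put $T=1/|S|$, and let $f_1=f_2=T\min\{1,\delta/x\}$ be the marginals of $T\one_S$. Then $1-F_i(a)\le\log(1/a)/(1+L)$, with equality for $a\ge\delta$. Hence $\kappa=1+L$, attained at $(a_1,a_2)=(\delta,1/e)$.

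If $\pi\le T$ is a plan, then $(T\one_S-\pi)(\log\delta-\log x-\log y)$ is nonnegative and has integral zero, so $\pi=T\one_S$. For $0<t<T$ let $\Theta(s)=(s-t)_+$ on $[0,T]$ and $\Theta=\infty$ elsewhere. Since $E(T)=0$, we get
\[
\inf_\pi\int\Theta(\pi)\dd\lambda=(T-t)\delta\kappa,\qquad\int_0^1\Theta(k)\dd s=E(t).
\]
The supremum \eqref{eq:E} is attained at a rectangle $R_t=(0,a)\times(0,b)$, and \eqref{eq:cut} gives $0\le E(t)\le(T-t)|R_t|-T|R_t\setminus S|$. As $t\uparrow T$ we therefore have $|R_t\setminus S|\to0$, which forces $\limsup|R_t|\le\delta$. So $E(t)\le(T-t)(\delta+o(1))$, and the ratio of the two displayed quantities has lower limit at least $\kappa$.
\end{example}

\section{Existence of Solutions}\label{sec:existence}

For measurable $\alpha_i:\Omega_i\to\RR$ write $(\alpha_1\oplus\alpha_2)(x_1,x_2)=\alpha_1(x_1)+\alpha_2(x_2)$ and $w_\alpha:=(\alpha_1\oplus\alpha_2-c)/\gamma$. The dual problem is
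\begin{equation}\tag{P*}\label{D}
\sup_{\alpha_i\in L^1(\mu_i)}D(\alpha),\qquad D(\alpha):=\int_{\Omega_1}\alpha_1\dd\mu_1+\int_{\Omega_2}\alpha_2\dd\mu_2-\gamma\int_\Omega\Phi^*(w_\alpha)\dd\lambda .
\end{equation}
The following duality statement is standard, compare \cite[Theorem 3.1]{LM19} and \cite{Leo}. We include a proof for our setting.

\begin{theorem}[Strong duality]\label{thm:duality}
The values of \eqref{P} and \eqref{D} agree. If they are finite, \eqref{P} has a minimizer, and any solutions $\bar\pi$ of \eqref{P} and $\alpha$ of \eqref{D} satisfy $\bar\pi\in\partial\Phi^*(w_\alpha)$ $\lambda$-a.e.
\end{theorem}
\begin{proof}
The integrand $ct+\gamma\Phi(t)$ is bounded below and superlinear in $t$, uniformly on $\Omega$. By Fatou's lemma, convexity and the Dunford--Pettis theorem, the sublevel sets of $J$ in $\{0\le\pi\in L^1(\lambda)\}$ are weakly compact. For $u\in L^1(\lambda_1)\times L^1(\lambda_2)$ let $v(u)$ be the infimum of $J$ over all $\pi\ge0$ with marginal densities $u$. It follows that $v(u)$ is attained when it is finite, and that $v$ is proper, convex and lower semicontinuous.

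For bounded $\alpha_i$, pointwise maximization at the bounded function $\pi=\psi(w_\alpha)$ gives $v^*(\alpha)=\gamma\int\Phi^*(w_\alpha)\dd\lambda$. By the Fenchel--Moreau theorem, $v(f_1,f_2)$ is the supremum of $D$ over bounded $\alpha$. Finally, for all $\alpha_i\in L^1(\mu_i)$ and every plan with $J(\pi)<\infty$,
\begin{equation}\label{eq:gap}
J(\pi)-D(\alpha)=\gamma\int_\Omega\big(\Phi(\pi)+\Phi^*(w_\alpha)-w_\alpha\pi\big)\dd\lambda .
\end{equation}
The integrand is nonnegative and vanishes exactly where $\pi\in\partial\Phi^*(w_\alpha)$. This gives the remaining claims.
\end{proof}

\subsection{Exact Criterion for the Primal Problem}

\begin{theorem}\label{thm:primal}
Let $\Phi$ be any regularizer, and let $k$ be the joint profile of the marginals. Then \eqref{P} is solvable if and only if
\begin{equation}\label{eq:criterion}
\int_0^1\Phi(k)\dd s<\infty .
\end{equation}
In this case every minimizer lies in $L^\Phi(\lambda)$, and there is only one if $\Phi$ is strictly convex. If $\Phi\ge0$, the value of the problem satisfies
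\[
\inf c+\gamma\int_0^1\Phi(k)\dd s\ \le\ \inf\eqref{P}\ \le\ \sup c+\gamma(2+\kappa)\int_0^1\Phi(k)\dd s .
\]
\end{theorem}
\begin{proof}
Both $c$ and the negative part of $\Phi$ are bounded. So a plan has $J(\pi)<\infty$ if and only if $\int\Phi_+(\pi)\dd\lambda<\infty$, and such a plan lies in $L^\Phi$. By \eqref{eq:modular} with $\Theta=\Phi_+$, one exists if and only if \eqref{eq:criterion} holds. Theorem~\ref{thm:duality} then gives a minimizer. Strict convexity of $\Phi$ passes to $J$ and yields uniqueness. The bounds on the value follow from \eqref{eq:modular}.
\end{proof}

\begin{example}
\begin{enumerate}
\item If $\Phi=0$ on $[0,T]$ and $\Phi=\infty$ elsewhere, \eqref{eq:criterion} says $E(T)=0$. This is the criterion of Kellerer and Levin \cite{Kel,Lev} for a constant capacity.
\item For $\Phi(t)=e^t-1$, the criterion is $\int_0^\infty E(t)e^t\dd t<\infty$.
\item For the barrier $\Phi(t)=-\log(1-t/T)$, extended by $\infty$ to $t\ge T$, the criterion is $\int_0^TE(t)(T-t)^{-2}\dd t<\infty$.
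\end{enumerate}
In each case $E$ can be computed by the scalar maximization in Lemma~\ref{lem:E}(iii).
\end{example}

We next determine when \eqref{eq:criterion} splits into separate conditions on the two marginals.

\begin{corollary}\label{cor:split}
\begin{enumerate}
\item[(i)] For every $\Phi$, a plan in $L^\Phi(\lambda)$ exists if and only if $f_1,f_2\in L^\Phi$. If $\Phi$ has the $\Delta_2$-property, this is also equivalent to solvability of \eqref{P}.
\item[(ii)] If $\Phi$ is finite and $f_1,f_2\ge\delta>0$, then \eqref{P} is solvable if and only if $\Phi(f_1)$ and $\Phi(f_2)$ are integrable.
\item[(iii)] Let $\Phi$ be finite without the $\Delta_2$-property, and let $\lambda_1,\lambda_2$ be nonatomic. Then there are positive densities with $\Phi(f_1)$ integrable and $f_2\le2$ for which \eqref{P} is not solvable.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Lemmas~\ref{lem:hinge} and \ref{lem:E}(ii) give, for every Young's function $\Theta$,
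\begin{equation}\label{eq:sandwich}
\max_i\int\Theta(f_i)\dd\lambda_i\le\int_0^1\Theta(k)\dd s\le a_2\int\Theta\Big(\frac{f_1}{a_2}\Big)\dd\lambda_1+a_1\int\Theta\Big(\frac{f_2}{a_1}\Big)\dd\lambda_2 .
\end{equation}
Applied to dilations of $\Phi_+$, this shows that $k\in L^\Phi$ if and only if $f_1,f_2\in L^\Phi$. Now use \eqref{eq:modular} and Theorem~\ref{thm:primal}.

(ii) Necessity follows from \eqref{eq:sandwich}. For sufficiency we show that $E(t)\le\max\{T_1(t),T_2(t)\}$ for all $t$ beyond some $t_0$. Let $A_1,A_2$ have measures $a,b$ and make the expression in \eqref{eq:E} positive. By \eqref{eq:alt} and symmetry we may assume $b>a_2$. Then $taa_2\le\mu_1(A_1)\le F_1(a)\le1$. For $t\ge1/a_2$ this gives $a\le1/(ta_2)$ and hence
\[
ta\le a_2^{-1}F_1\big(1/(ta_2)\big).
\]
The right side is at most $\delta$ for $t\ge t_0$, where $t_0$ does not depend on the sets. Then $1-\mu_2(A_2)\ge\delta(1-b)\ge ta(1-b)$, so the expression in \eqref{eq:E} is at most $\mu_1(A_1)-ta\le T_1(t)$, as claimed. Now apply Lemma~\ref{lem:hinge} to $(k-t_0)_+$ and $(f_i-t_0)_+$ with $\Theta=\Phi_+(\cdot+t_0)-\Phi_+(t_0)$. This gives \eqref{eq:criterion}.

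(iii) For each $\eta>0$ the ratio $\Phi((1+\eta)t)/\Phi(t)$ is unbounded as $t\to\infty$, since a bound could be iterated to give the $\Delta_2$-property. For $n\ge1$ put $\eta_n=2^{-n-1}$ and choose $t_n\ge1$ with
\[
\Phi(t_n)\ge2t_n,\qquad\Phi\big((1+\eta_n/2)t_n\big)\ge2^n\Phi(t_n).
\]
Let $m_n=2^{-n}/\Phi(t_n)$, so that $\sum m_n\le\sum m_nt_n\le1/2$. Take disjoint sets $U_n\subset\Omega_1$ of measure $m_n$ and disjoint sets $V_n\subset\Omega_2$ of measure $\eta_n$. Set $f_1=t_n$ on $U_n$ and $f_2=m_nt_n/2$ on $V_n$. On the remaining sets, let $f_i$ be the positive constant that makes its integral $1$. Then $\Phi(f_1)$ is integrable and $f_2\le2$.

Any plan puts mass at least $m_nt_n(1-\eta_n/2)$ on $U_n\times V_n^c$. Its mean value on this set is therefore at least $t_n(1-\eta_n/2)/(1-\eta_n)\ge(1+\eta_n/2)t_n$. By Jensen's inequality,
\[
\int_{U_n\times V_n^c}\Phi_+(\pi)\dd\lambda\ge m_n(1-\eta_n)2^n\Phi(t_n)\ge\tfrac12 .
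\]
These sets are disjoint, so $J(\pi)=\infty$.
\end{proof}

\begin{remark}
By (i), problem \eqref{P} is solvable in Example~\ref{ex:product}, so \eqref{tensor} is not necessary. In (iii), the problem is solvable for the pairs $(f_1,1)$ and $(1,f_2)$ but not for $(f_1,f_2)$. Thus, for finite $\Phi$ and nonatomic $\lambda_i$, the solvable pairs form a Cartesian product if and only if $\Phi$ has the $\Delta_2$-property.
\end{remark}

\begin{remark}
The criterion \eqref{eq:criterion} remains valid for measurable costs with $|c|\le c_1\oplus c_2$, where $c_i\in L^1(\mu_i)$. Every plan then has finite transport cost. Replacing $c$ by $c+c_1\oplus c_2\ge0$ changes $J$ on plans by a constant, and the compactness argument in Theorem~\ref{thm:duality} uses only a lower bound on the cost.
\end{remark}

\subsection{Existence and Integrability for the Dual Problem}

For the dual problem we need \eqref{eq:criterion} with some slack.

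\begin{assumption}\label{ass}
The densities $f_1,f_2$ are positive a.e., and $\int_0^1\Phi(\sigma k)\dd s<\infty$ for some $\sigma>1$.
\end{assumption}

If $\Phi$ has the $\Delta_2$-property, the second condition is just $f_1,f_2\in L^\Phi$, by \eqref{eq:sandwich}. As in \cite{LMM,LM19}, we first find an integrable solution and then improve its integrability. The first step is in the spirit of \cite{KMS,Leo,Nutz}, and its use of $\sigma>1$ follows \cite[Lemma 3.1]{KMS}. In all remaining proofs we divide $c$ and $\alpha$ by $\gamma$ to get $\gamma=1$, and we write $M:=\sup|c|$.

\begin{proposition}\label{prop:attain}
Under Assumption~\ref{ass}, problem \eqref{D} has a solution in $L^1(\mu_1)\times L^1(\mu_2)$.
\end{proposition}
\begin{proof}
By \eqref{eq:modular} and \eqref{eq:sandwich}, the functions $\Phi(\sigma\pi^\circ)$, $\Phi(\pi^\circ)$ and $\Phi(f_i)$ are integrable. Let $D(\alpha)\ge-K$. Below, $C$ denotes constants that depend only on $K$ and the data. Put
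\[
\ell:=\int\alpha_1\dd\mu_1+\int\alpha_2\dd\mu_2,\qquad I:=\int\Phi^*(w_\alpha)\dd\lambda ,
\]
so that $0\le I\le\ell+K$. Young's inequality gives
\[
\sigma(\ell-M)\le\int w_\alpha\,\sigma\pi^\circ\dd\lambda\le I+\int\Phi(\sigma\pi^\circ)\dd\lambda\le\ell+C .
\]
Hence $-K\le\ell\le C$ and $I\le C$. From $(w_\alpha)_+f_i\le\Phi^*(w_\alpha)+\Phi_+(f_i)$ we then get
\begin{equation}\label{eq:pos}
\int_\Omega(\alpha_1\oplus\alpha_2)_+\,f_i(x_i)\dd\lambda\le C,\qquad i=1,2 .
\end{equation}

Fix $\eta\in(0,1)$ with $F_1(\eta),F_2(\eta)\le1/4$. Choose $m_i\in\RR$ with $\lambda_i(\alpha_i>m_i)\le\eta\le\lambda_i(\alpha_i\ge m_i)$. Shifting $\alpha_1$ and $\alpha_2$ by opposite constants, we may assume $m_1=m_2=:m$. Restricting the other variable in \eqref{eq:pos} to $\{\alpha_{3-i}\ge m\}$ gives
\[
\int(\alpha_i+m)_+\dd\mu_i\le C/\eta .
\]
Suppose $m<0$. The set $\{\alpha_i\le m\}$ has $\mu_i$-measure at least $3/4$, and $\alpha_i\le|m|+(\alpha_i+m)_+$ everywhere. Thus $\int\alpha_i\dd\mu_i\le-|m|/2+C/\eta$, and $\ell\ge-K$ yields $|m|\le K+2C/\eta$. So $m\ge-C$ in all cases, and therefore $\int(\alpha_i)_+\dd\mu_i\le C$. Together with $\ell\ge-K$, this bounds $\alpha_i$ in $L^1(\mu_i)$.

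Hence there is a maximizing sequence which is bounded in $L^1(\mu_1)\times L^1(\mu_2)$. Koml\'os' theorem \cite{Kom} states that a bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Apply it on the disjoint union of the spaces $(\Omega_i,\mu_i)$. The means $\alpha^n$ are still maximizing, since $D$ is concave. Their limit $\alpha$ satisfies $w_{\alpha^n}\to w_\alpha$ $\lambda$-a.e., since $f_i>0$. Fatou's lemma in \eqref{eq:gap} with $\pi=\pi^\circ$ gives $D(\alpha)\ge\lim_nD(\alpha^n)$.
\end{proof}

The second step makes quantitative an argument of \cite{LMM} and \cite[Lemma 5.1]{Nutz}, where the marginal equation and $f_i\ge\delta$ give lower bounds on the solutions in the quadratic case.

\begin{theorem}\label{thm:dual}
Let Assumption~\ref{ass} hold, let $\alpha$ solve \eqref{D}, and let $i\in\{1,2\}$. Then $(\alpha_i)_+\in L^\Psi(\lambda_i)$. If
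\begin{equation}\label{eq:weak}
W_i:=\sup_{u>0}\ \frac1u\,\big\|\one_{\{f_i\le u\}}\big\|_\Psi<\infty,
\end{equation}
then $\alpha_i\in L^\Psi(\lambda_i)$. If $f_i\ge\delta>0$, then $\alpha_i$ is also essentially bounded below.
\end{theorem}
\begin{proof}
Since $\Phi^*(w_\alpha)$ is integrable, Fubini's theorem and the monotonicity of $\Phi^*$ give an $r\in\RR$ with
\[
\int\Phi^*(\alpha_j-r)\dd\lambda_j<\infty,\qquad j=1,2 .
\]
As $\Psi(s_+)\le\Phi^*(s)$ and constants lie in $L^\Psi$, we obtain $(\alpha_j)_+\in L^\Psi$.

For the negative part let $i=1$. Define the nonincreasing function
\[
N(s):=\int_{\Omega_2}\psi(\alpha_2+M-s)\dd\lambda_2\in[0,\infty].
\]
With $s_0:=M+r$, Tonelli's theorem and $\Phi^*\ge0$ give
\[
\int_{s_0}^\infty N(s)\dd s\le\int\Phi^*(\alpha_2-r)\dd\lambda_2<\infty .
\]
By Theorem~\ref{thm:duality}, a primal solution satisfies $\bar\pi\le\psi(w_\alpha)$. Integrating over $\Omega_2$ yields $f_1\le N(-\alpha_1)$ a.e. So, up to a null set,
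\begin{equation}\label{eq:levels}
\{\alpha_1<-s\}\subset\{f_1\le N(s)\}.
\end{equation}
Since $(-\alpha_1-s_0-1)_+\le\sum_{n\ge1}\one_{\{\alpha_1<-s_0-n\}}$, conditions \eqref{eq:weak} and \eqref{eq:levels} imply
\[
\big\|(-\alpha_1-s_0-1)_+\big\|_\Psi\le W_1\sum_{n\ge1}N(s_0+n)\le W_1\int_{s_0}^\infty N(s)\dd s<\infty .
\]
Hence $\alpha_1\in L^\Psi$. If $f_1\ge\delta$, choose $s$ with $N(s)<\delta$. Then \eqref{eq:levels} gives $\alpha_1\ge-s$ a.e.
\end{proof}

\begin{remark}
Assumption~\ref{ass} cannot be weakened to $\sigma=1$. Let $\Phi(t)=e^t-1$, $c=0$, $\gamma=1$ and $f_2=1$, and choose $f_1>0$ such that $e^{f_1}$ is integrable but $f_1e^{f_1}$ is not. By Jensen's inequality, $f_1\otimes1$ solves \eqref{P}. A solution of \eqref{D} would satisfy $\alpha_1\oplus\alpha_2=e^{f_1}\otimes1$, which contradicts $\alpha_1\in L^1(\mu_1)$.
\end{remark}

\section{Sharp Conditions for $L^p$ Regularization}\label{sec:lp}

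We now take $\Phi(t)=t^p/p$ with $1<p<\infty$ and $1/p+1/q=1$. Then $\Phi^*(s)=s_+^q/q$ and $L^\Psi=L^q$, and \eqref{eq:weak} becomes
\begin{equation}\label{eq:weakq}
\lambda_i(f_i\le u)\le Cu^q\qquad\text{for all }u>0 .
\end{equation}
In other words, $1/f_i$ lies in weak $L^q$. We do not claim that \eqref{eq:weak} is sharp for every $\Phi$, but it is sharp for every power.

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$, and let $f_1\in L^p(\lambda_1)$ be an a.e.\ positive density.
\begin{enumerate}
\item[(i)] If $f_1$ satisfies \eqref{eq:weakq}, then for every a.e.\ positive density $f_2\in L^p(\lambda_2)$ problem \eqref{D} has a solution, and every solution has $\alpha_1\in L^q(\lambda_1)$. If $f_2$ also satisfies \eqref{eq:weakq}, all solutions lie in $L^q(\lambda_1)\times L^q(\lambda_2)$.
\item[(ii)] If $f_1$ violates \eqref{eq:weakq} and $\lambda_2$ is nonatomic, there is a density $f_2\in L^p(\lambda_2)$ with $f_2\ge2/3$ such that, for every bounded $c$ and every $\gamma>0$, no solution of \eqref{D} has $\alpha_1\in L^q(\lambda_1)$.
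\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:attain} and Theorem~\ref{thm:dual}.

For (ii), choose $u_n>0$, $n\ge1$, with $\lambda_1(f_1\le u_n)^{1/q}\ge8^nu_n$. In particular $u_n\le8^{-n}$. Define $t_n$ and $b_n$ by
\[
t_n^{p-1}=4^{-n}/u_n\ge2^n,\qquad b_nt_n=2^nu_n\le4^{-n}.
\]
Then $\sum b_n\le\sum b_nt_n\le1/3$ and $b_nt_n^p=2^{-n}$. Take disjoint sets $B_n\subset\Omega_2$ of measure $b_n$ and put
\[
f_2:=1-\sum_nb_nt_n+\sum_nt_n\one_{B_n}.
\]
This is a probability density in $L^p$ with $f_2\ge2/3$.

Let $\alpha$ solve \eqref{D}, and put $\varrho:=q-1=1/(p-1)$. By Theorem~\ref{thm:duality}, $(w_\alpha)_+^\varrho$ is a plan. Its second marginal gives
\[
f_2\le2^\varrho(\alpha_2)_+^\varrho+2^\varrho\int(\alpha_1+M)_+^\varrho\dd\lambda_1\quad\text{a.e.}
\]
The integral is finite, because $(\alpha_1)_+\in L^q$ by Theorem~\ref{thm:dual}. For large $n$ it follows that $2^\varrho(\alpha_2)_+^\varrho\ge t_n/2$ a.e.\ on $B_n$. This means
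\[
\alpha_2\ge4s_n\quad\text{a.e.\ on }B_n,\qquad\text{where }s_n:=2^{-p-2}t_n^{p-1}.
\]
Take $n$ so large that also $s_n\ge M$ and $n>(p+2)\varrho$. At a.e.\ point where $\alpha_1\ge-2s_n$, the first marginal then gives
\[
f_1\ge b_ns_n^\varrho=2^{n-(p+2)\varrho}u_n>u_n .
\]
Hence $\alpha_1<-2s_n$ a.e.\ on $\{f_1\le u_n\}$, and
\[
\|\alpha_1\|_{L^q}\ge2s_n\cdot8^nu_n=2^{n-p-1}
\]
for all large $n$. So $\alpha_1\notin L^q(\lambda_1)$.
\end{proof}

\begin{example}
On $(0,1)$, the density $f_1(x)=(1+\theta)x^\theta$ with $\theta>0$ is not bounded away from zero. It satisfies \eqref{eq:weakq} exactly when $\theta\le1-1/p$. For nonatomic $\lambda_2$, this is therefore the precise range, endpoint included, in which $\alpha_1\in L^q$ for every positive density $f_2\in L^p$.
\end{example}

\end{document}
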